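\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Dkonv}{\stackrel{\mathcal{D}}{\rightarrow}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\begin{document}

\title{An elementary linearization of smoothed quantile processes for binary responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Volgushev's theorem on the smoothed maximum score estimator: it admits a linear representation uniformly in the quantile level, and estimators at distinct levels are asymptotically normal and independent. The criterion is affine in the level, so its random error needs to be bounded at two levels only. No empirical process theory is required, and the only limit theorem used is Lindeberg's. The proof sharpens the remainder and removes several assumptions. We also correct a sign, a centering and a bandwidth condition in the original statement, and make three tacit hypotheses explicit. The same argument shows that the estimated process is differentiable, which yields the limit theory for choice probabilities without rearrangements.
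\end{abstract}

\section{Introduction}

Many economic data sets record only whether a choice was made. The usual model for such data is $Y=I\{Y^*\ge0\}$, where the latent variable $Y^*$ depends on observed covariates $W$. \citet{manski1975,manski1985} showed that a linear conditional quantile of $Y^*$ can be estimated, up to scale, by maximizing a score function. His estimator converges at the rate $n^{-1/3}$ to a non-normal limit [see \citet{KiPo1990}]. \citet{horowitz1992} obtained a faster rate and a normal limit by smoothing the score, and \citet{kordas2006} applied this estimator at several quantile levels.

The theory for infinitely many levels is due to \citet{V}, hereafter V. The main result of that paper, Theorem 2.5, is a linearization that holds uniformly in the level $\tau$, together with asymptotic independence across levels. Its proof obtains consistency from Vapnik--Chervonenkis theory. It controls gradient and Hessian by a bracketing maximal inequality for classes indexed by both the coefficient and $\tau$, and reaches the final rate by repeatedly improving a preliminary one. Independence is deduced from a lower bound on the distance between conditional quantiles. We know of no other proof. Later work such as \citet{CJLZ} studies Newton steps for the smoothed score at a single level.

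The purpose of this paper is to show that three observations make these tools unnecessary. First, the smoothed criterion is \emph{affine} in $\tau$. Its random error, and that of its derivatives, is therefore largest at $\tau=0$ or $\tau=1$, and what is left is a maximum over a finite grid of coefficients. Second, for a bounded function a local Taylor bound holds on the whole line, so kernel tails need no separate treatment. Third, the choice probability cannot take two values at one point. This is the only reason needed for asymptotic independence, and it lets one application of dominated convergence deliver all variances and covariances.

Several ingredients are borrowed. As in V, the plan of proving consistency and then expanding the first order condition comes from \citet{horowitz1992}. The bound for a finite maximum is a textbook argument [see \citet{BLM}, Chapter 2]. For smoothed quantile regression with an observed response, \citet{FGH} use an integrated Hessian, center at the optimizer of the expected criterion, and differentiate the estimator in $\tau$. We use all three devices. In their setting the Hessian does not depend on $\tau$, and it is controlled by a functional concentration inequality.

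Section~\ref{sec:coef} states the main theorem and compares it with the formulation in V. Section~\ref{sec:prob} treats choice probabilities. The proofs are in Section~\ref{sec:proofs}. Appendix~\ref{sec:ex}, which the proofs do not use, shows that the amendments to the original statement are needed.

\section{Linearizing the coefficients}\label{sec:coef}

We work with the following model.
\begin{itemize}
\item[(M)] The data $(Y_i,W_i)$, $i=1,\dots,n$, are i.i.d.\ copies of $(Y,W)$, where $Y=I\{Y^*\ge0\}$ and $W=(Z,X)\in\R\times\R^d$. The supports of $W$ and $X$ are $\Wc$ and $\Xc$. For $\tau\in T\subset(0,1)$ and $w\in\Wc$, the $\tau$-quantile of $Y^*$ given $W=w$ is $w^T\beta_\tau$.
\item[(A)] The first coordinate $\beta_{\tau,1}$ has constant sign $s_0$ on $T$, and $\inf_{\tau\in T}|\beta_{\tau,1}|>0$.
\end{itemize}
The target of estimation is $\bar\beta_\tau:=\beta_\tau/|\beta_{\tau,1}|=(s_0,\bar b_\tau)$. Given a kernel $K$ and a bandwidth $h=h_n$, put $\Kc(u):=\int_{-\infty}^uK(v)dv$ and define, for all $\tau\in[0,1]$,
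\begin{align*}
S_\tau(s,b)&:=\E\big[(Y-1+\tau)I\{sZ+X^Tb\ge0\}\big],\\
\hat S_\tau(s,b)&:=\frac1n\sum_{i=1}^n(Y_i-1+\tau)\,\Kc\Big(\frac{sZ_i+X_i^Tb}{h}\Big).
\end{align*}
Let $B\subset\R^d$ be compact. The estimator $\hat\beta_\tau=(\hat s_\tau,\hat b_\tau)$ is any maximizer of $\hat S_\tau$ on $\{\pm1\}\times B$. Likewise, let $\beta_{n,\tau}=(s_{n,\tau},b_{n,\tau})$ be any maximizer of $\E\hat S_\tau$ on this set.

It is convenient to describe a covariate by $x$ and the index $u=s_0z+x^T\bar b_\tau$. Write $F$ for the conditional distribution function of $Y^*$ given $W$, and set
\begin{align*}
w_{\tau,x}(u)&:=\big(s_0(u-x^T\bar b_\tau),\,x\big), &
f_{\tau,x}(u)&:=f_{Z|X}\big(s_0(u-x^T\bar b_\tau)\,|\,x\big),\\
m_{\tau,x}(u)&:=\tau-F(0\,|\,w_{\tau,x}(u)), &
g_{\tau,x}(u)&:=m_{\tau,x}(u)f_{\tau,x}(u).
\end{align*}
Thus $f_{\tau,x}$ is the density of the index given $X=x$, and $m_{\tau,x}$ is the conditional mean of $Y-1+\tau$. For some $\eta>0$ and some integer $k\ge2$ we assume the following.
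\begin{itemize}
\item[(K)] $K$ and $K'$ are bounded, $K'$ is H\"older continuous of order $\gamma\in(0,1]$, and $v^kK(v)$ and $v^2K'(v)$ are integrable. Moreover $\int K=1$ and $\int v^jK(v)dv=0$ for $1\le j<k$.
\item[(B)] $h\to0$ and $(nh^3)^{-1/2}(\log n)^2\to0$.
\item[(D1)] For each $\eps>0$ there is $\delta(\eps)>0$ such that $S_\tau(\beta)\le S_\tau(\bar\beta_\tau)-\delta(\eps)$ whenever $\tau\in T$, $\beta\in\{\pm1\}\times B$ and $\|\beta-\bar\beta_\tau\|\ge\eps$.
\item[(D2)] $\Xc$ is bounded, $\E[XX^T]$ is positive definite, the density $f_{Z|X}$ exists, and $f_{\tau,x}(0)$ is bounded away from zero on $T\times\Xc$.
\item[(D3)] For $\tau\in T$ and almost every $x$, the functions $m_{\tau,x}$ and $f_{\tau,x}$ have respectively $k$ and $\max(2,k-1)$ continuous derivatives on $[-\eta,\eta]$, bounded uniformly in $\tau$ and $x$.
\item[(Q)] The density $f_{Y^*|W}(\cdot|w)$ exists for all $w\in\Wc$, and $f_{Y^*|W}(0|w_{\tau,x}(0))$ is bounded away from zero and infinity on $T\times\Xc$.
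\end{itemize}
All these conditions are contained in those of Theorem 2.5 of V, where $k$ is called $k_0$ [in (D1) of V, `minimizer' is a misprint for `maximizer']. The next three are used in the proof in V without being listed in the theorem.
\begin{itemize}
\item[(R1)] For some $\rho>0$, the set $B$ contains the closed ball of radius $\rho$ around each $\bar b_\tau$, $\tau\in T$.
\item[(R2)] $f_{Z|X}$ is bounded.
\item[(R3)] For $\tau\in T$, $x\in\Xc$ and $w=w_{\tau,x}(0)$, either (a) $f_{Y^*|W}$ is continuous at $(0,w)$, or (b) $f_{Y^*|W}(0|w)$ is the derivative of $F(\cdot|w)$ at zero, and $\tau$ is a non-isolated point of $T$ at which $\tau\mapsto\beta_\tau$ is continuous.
\end{itemize}

\begin{lemma}\label{lem:cons}
Under the assumptions above, $\sup_{\tau\in T}\|\hat\beta_\tau-\bar\beta_\tau\|=o_P(1)$ and $\sup_{\tau\in T}\|\beta_{n,\tau}-\bar\beta_\tau\|=o(1)$.
\end{lemma}

To state the main result, let $\lambda_\tau(x):=|\beta_{\tau,1}|f_{Y^*|W}(0|w_{\tau,x}(0))$ and
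\begin{align*}
\tilde T_n(\tau)&:=\frac1{nh}\sum_{i=1}^n(Y_i-1+\tau)X_iK\Big(\frac{s_0Z_i+X_i^T\bar b_\tau}{h}\Big),\\
T_n(\tau)&:=\frac{h^k}{k!}\int v^kK(v)dv\;\E\big[g^{(k)}_{\tau,X}(0)X\big],\\
Q_0(\tau)&:=\E\big[\lambda_\tau(X)f_{\tau,X}(0)XX^T\big],\\
\Sigma_\tau&:=\tau(1-\tau)\int K^2(v)dv\;\E\big[f_{\tau,X}(0)XX^T\big].
\end{align*}
Our rates are
\[
r_n:=h^k+\Big(\frac{\log n}{nh}\Big)^{1/2},\qquad e_n:=h+\Big(\frac{\log n}{nh^3}\Big)^{1/2}.
\]
With $\alpha_n:=h^{-1}\int_{|vh|>\eta}|K'(v)|dv$, the rate of the remainder in V is
\[
\kappa_n:=\big(h^k+(nh)^{-1/2}\log n\big)\big(h+\alpha_n+(nh^3)^{-1/2}\log n\big).
\]

\begin{theo}\label{theo:main}
Assume (M), (A), (K), (B), (D1)--(D3), (Q) and (R1)--(R3). Then $\sup_{\tau\in T}\|\hat b_\tau-\bar b_\tau\|=O_P(r_n)$ and
\begin{equation}\label{eq:lin}
Q_0(\tau)(\hat b_\tau-\bar b_\tau)=\tilde T_n(\tau)+R_n(\tau),\qquad\sup_{\tau\in T}\|R_n(\tau)\|=O_P(r_ne_n),
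\end{equation}
where $r_ne_n\le\kappa_n=o(h^k+(nh)^{-1/2})$. For distinct $\tau_1,\dots,\tau_J\in T$,
\begin{equation}\label{eq:clt}
\Big(\sqrt{nh}\,(\hat b_{\tau_j}-b_{n,\tau_j})\Big)_{j\le J}\Dkonv\Big(Q_0(\tau_j)^{-1}M_{\tau_j}\Big)_{j\le J}
\end{equation}
with independent $M_{\tau_j}\sim\Nc(0,\Sigma_{\tau_j})$, and for each $\tau\in T$
\begin{equation}\label{eq:bias}
b_{n,\tau}=\bar b_\tau+Q_0(\tau)^{-1}T_n(\tau)+o(h^k).
\end{equation}
In particular, if $h^k=O((nh)^{-1/2})$, then \eqref{eq:clt} holds with $\bar b_\tau+Q_0(\tau)^{-1}T_n(\tau)$ in place of $b_{n,\tau}$.
\end{theo}

\begin{rem}\label{rem:corr}{\rm
The conclusions printed in V need three corrections.
\begin{itemize}
\item[(i)] The leading term appears there as $-\tilde T_n(\tau)$. The limiting Hessian at a maximum is $-Q_0(\tau)$, so the sign must be positive. If both versions held, then $\hat b_\tau-\bar b_\tau=O_P(\kappa_n)$, which contradicts \eqref{eq:clt} when $h^k=O((nh)^{-1/2})$.
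\item[(ii)] The bias appears as $T_n(\tau)$. By \eqref{eq:bias}, the factor $Q_0(\tau)^{-1}$ is missing.
\item[(iii)] The explicit centering is asserted under $h^{2k}=o((nh)^{-1/2})$. Example~\ref{ex:band} shows that this is insufficient. Our condition for the explicit centering is the one used in Theorem 3.2 of V, while \eqref{eq:clt} itself holds for every bandwidth allowed by (B). \hfill$\blacksquare$
\end{itemize}}
\end{rem}

\begin{rem}{\rm
The proof in V uses (R1) to set the gradient at $\hat b_\tau$ to zero, and (R2) to bound the integrals in its Lemmas 5.1 and 5.2. The theorem is false if either is dropped [Examples~\ref{ex:bound} and \ref{ex:dens}]. It uses (R3)(b) when it differentiates the conditional quantile in $\tau$, and the alternative (R3)(a) is part of its condition (D6). Some such convention is unavoidable: changing $f_{Y^*|W}(0|w)$ changes $Q_0(\tau)$ but not the model.

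In the other direction, we do not need the H\"older condition on $\tau\mapsto\beta_\tau$, the equicontinuity of derivatives, the tail conditions on $K$, or the global bound on $f_{Y^*|W}$ [(D5) and parts of (D4), (K3) and (D6) in V]. \hfill$\blacksquare$}
\end{rem}

\section{Estimating choice probabilities}\label{sec:prob}

If $w^T\beta_{\tau_w}=0$ for some $\tau_w\in T$, then $p_w:=P(Y=1|W=w)$ equals $1-\tau_w$. Building on \citet{kordas2006}, V estimates it by
\[
\hat p_w:=1-\overline\tau_w+\int_{\underline\tau_w}^{\overline\tau_w}I\{w^T\hat\beta_\tau\ge0\}d\tau,\qquad\tau_w\in(\underline\tau_w,\overline\tau_w)\subset T.
\]
Theorem 3.2 of V linearizes $\hat p_w$ by means of an equicontinuity lemma and an expansion of the rearrangement map. Both can be avoided, because the integrand jumps only once. A dot denotes the derivative in $\tau$. As in V, we assume
\begin{itemize}
\item[(T)] $T$ is a compact interval on which $\tau\mapsto\beta_\tau$ has a H\"older continuous derivative, of order $\gamma'\in(0,1]$.
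\end{itemize}

\begin{theo}\label{theo:pw}
Assume (T) and the conditions of Theorem~\ref{theo:main}. With probability tending to one, $\tau\mapsto\hat b_\tau$ is differentiable and $\tau\mapsto w^T\hat\beta_\tau$ is strictly increasing on $T$ for all $w\in\Wc$. Moreover $\sup_{\tau\in T}\|\dot{\hat b}_\tau-\dot{\bar b}_\tau\|=O_P(e_n)$.

Suppose also that $h^k=O((nh)^{-1/2})$, and let $\Wc_0\subset\Wc$ be a set on which $\tau_w$ exists and $\tau_w-\underline\tau_w$ and $\overline\tau_w-\tau_w$ are bounded away from zero. Then, uniformly in $w=(z,x)\in\Wc_0$,
\begin{equation}\label{eq:pw}
\hat p_w-p_w=|\beta_{\tau_w,1}|\,f_{Y^*|W}(0|w)\,x^T(\hat b_{\tau_w}-\bar b_{\tau_w})+o_P((nh)^{-1/2}).
\end{equation}
\end{theo}

The joint normal limit at finitely many points $w$ can be read off from \eqref{eq:pw} and Theorem~\ref{theo:main}. The margin around $\tau_w$ is also required in Theorem 3.4 of V, on which the original proof rests. The sign in \eqref{eq:pw} is again opposite to the printed one.

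\section{Appendix: Proofs}\label{sec:proofs}

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n,\tau,x,b$. Probabilities are outer probabilities where necessary. We write $\hat S_\tau(b)$ for $\hat S_\tau(s_0,b)$ and $\nabla$ for differentiation in $b$, so that $\tilde T_n(\tau)=\nabla\hat S_\tau(\bar b_\tau)$. Since $X,K,K'$ are bounded, $\nabla$ and $\nabla^2$ commute with $\E$. The functions $K$ and $vK(v)$ are integrable with integrable derivatives, so they vanish at $\pm\infty$. Hence $\int K'=0$ and $\int vK'(v)dv=-1$.

\subsection{Proofs for Section~\ref{sec:coef}}

By (D2) and (D3), $f_{\tau,x}$ is positive on a fixed neighbourhood of zero for almost every $x$. So $w_{\tau,x}(u)\in\Wc$ for $x\in\Xc$ and small $|u|$. As $w_{\tau,x}(u)^T\beta_\tau=|\beta_{\tau,1}|u$, the model says that
\begin{equation}\label{eq:model}
F\big(|\beta_{\tau,1}|u\,\big|\,w_{\tau,x}(u)\big)=\tau .
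\end{equation}
Thus $m_{\tau,x}(0)=0$. Also $m_{\tau,x}'(0)=\lambda_\tau(x)$ for almost every $x$. Under (R3)(a) this is clear from $m_{\tau,x}(u)=\int_0^{|\beta_{\tau,1}|u}f_{Y^*|W}(y|w_{\tau,x}(u))dy$. Under (R3)(b), take $w=w_{\tau,x}(0)$ and $u=x^T(\bar b_\tau-\bar b_{\tau'})$ with $\tau'\ne\tau$. Then \eqref{eq:model} gives $m_{\tau,x}(u)=\tau-\tau'=F(0|w)-F(-|\beta_{\tau',1}|u\,|\,w)$; divide by $u\neq0$ and let $\tau'\to\tau$. Together with (A), (D2) and (Q), this shows
\begin{equation}\label{eq:Q}
g_{\tau,x}(0)=0,\qquad\E[g_{\tau,X}'(0)XX^T]=Q_0(\tau),\qquad\|Q_0(\tau)^{-1}\|\le C.
\end{equation}

All uniform stochastic bounds concern the three quantities
\[
\Delta_j:=\sup_{\tau\in[0,1],\,s=\pm1,\,b\in B}\big\|\nabla^j(\hat S_\tau-\E\hat S_\tau)(s,b)\big\|,\qquad j=0,1,2.
\]
Lemma~\ref{lem:rand} below shows that $\Delta_0=o_P(1)$, $\Delta_1=O_P(r_n)$ and $\Delta_2=O_P(e_n)$. Lemma~\ref{lem:mean} deals with the expectations.

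\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:cons}.} By (R2), the density of $sZ+X^Tb$ is bounded by $C$. Hence
\[
|\E\hat S_\tau(s,b)-S_\tau(s,b)|\le\sup_{|v|\ge h^{-1/2}}|\Kc(v)-I\{v\ge0\}|+CP(|sZ+X^Tb|\le h^{1/2})\to0
\]
uniformly in $\tau,s,b$. By (D1), a function within uniform distance less than $\delta(\eps)/2$ of $S_\tau$ has all its maximizers within $\eps$ of $\bar\beta_\tau$. Apply this to $\E\hat S_\tau$ and, using $\Delta_0=o_P(1)$, to $\hat S_\tau$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{theo:main}.} Decrease $\rho$ so that $\rho\|x\|\le\eta/2$ on $\Xc$. By Lemma~\ref{lem:cons} we may assume that $\hat s_\tau=s_{n,\tau}=s_0$ and that $\hat b_\tau$ and $b_{n,\tau}$ are at distance less than $\rho$ from $\bar b_\tau$, for all $\tau\in T$. Then $\nabla\hat S_\tau(\hat b_\tau)=0$ and $\nabla\E\hat S_\tau(b_{n,\tau})=0$ by (R1). So for any $c$ with $\|c-\bar b_\tau\|\le\rho$,
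\begin{equation}\label{eq:key}
H(\hat b_\tau-c)=\nabla\hat S_\tau(c),\qquad H:=-\int_0^1\nabla^2\hat S_\tau\big(c+t(\hat b_\tau-c)\big)dt,
\end{equation}
and Lemma~\ref{lem:mean}(a) gives
\begin{equation}\label{eq:H}
\|H-Q_0(\tau)\|\le\Delta_2+C\big(h+\|\hat b_\tau-\bar b_\tau\|+\|c-\bar b_\tau\|\big).
\end{equation}

\emph{Linearization.} Take $c=\bar b_\tau$. The bounds in this paragraph are uniform in $\tau\in T$. The right side of \eqref{eq:H} is $o_P(1)$, so $\|H^{-1}\|\le C$ with probability tending to one. By Lemma~\ref{lem:mean}(b),
\[
\|\hat b_\tau-\bar b_\tau\|\le C\|\tilde T_n(\tau)\|\le C(\Delta_1+h^k)=O_P(r_n).
\]
Since $r_n\le e_n$, \eqref{eq:H} now reads $H-Q_0(\tau)=O_P(e_n)$. As $R_n(\tau)=(Q_0(\tau)-H)(\hat b_\tau-\bar b_\tau)$, this proves \eqref{eq:lin}.

\emph{Bias.} Relations \eqref{eq:key} and \eqref{eq:H} also hold for $\E\hat S_\tau$ and $b_{n,\tau}$, with $0$ in place of $\Delta_2$. They give $b_{n,\tau}-\bar b_\tau=(Q_0(\tau)+o(1))^{-1}\E\tilde T_n(\tau)$, and \eqref{eq:bias} follows from Lemma~\ref{lem:mean}(b).

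\emph{Limit law.} Take $c=b_{n,\tau}$ to obtain
\[
\sqrt{nh}\,(\hat b_\tau-b_{n,\tau})=(Q_0(\tau)+o_P(1))^{-1}\frac1{\sqrt n}\sum_{i=1}^n\zeta_{i,\tau},\qquad
\zeta_{i,\tau}:=\frac{Y_i-1+\tau}{\sqrt h}X_iK\Big(\frac{s_0Z_i+X_i^Tb_{n,\tau}}h\Big).
\]
The vectors $(\zeta_{i,\tau_j})_{j\le J}$ are i.i.d., centered, and bounded by $Ch^{-1/2}=o(\sqrt n)$. For such an array, Lindeberg's theorem states that the normalized sum tends to $\Nc(0,\Sigma)$ if the covariance matrix of one summand tends to $\Sigma$. Let
\[
q_x(u):=\E\big[(Y-1+\tau)(Y-1+\tau')\,\big|\,W=w_{\tau,x}(u)\big]f_{\tau,x}(u).
\]
Conditioning on $X$ and substituting $v=(s_0Z+X^Tb_{n,\tau})/h$,
\[
\E[\zeta_{1,\tau}\zeta_{1,\tau'}^T]=\E\Big[XX^T\!\int q_X\big(hv-X^T(b_{n,\tau}-\bar b_\tau)\big)K(v)K\Big(v+\frac{X^T(b_{n,\tau'}-b_{n,\tau})}h\Big)dv\Big].
\]
The integrand is dominated by $C|K(v)|$. If $\tau'=\tau$, then $q_X$ is continuous at zero with $q_X(0)=\tau(1-\tau)f_{\tau,X}(0)$, so the limit is $\Sigma_\tau$. If $\tau'\ne\tau$, then $X^T\bar b_{\tau'}\ne X^T\bar b_\tau$, for otherwise $F(0|w_{\tau,X}(0))$ would equal both $\tau$ and $\tau'$ by \eqref{eq:model}. The argument of the last kernel therefore diverges, and the limit is zero. This proves \eqref{eq:clt}.

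\emph{Size of $\kappa_n$.} Clearly $r_ne_n\le\kappa_n$, and $\alpha_n\le h\eta^{-2}\int v^2|K'(v)|dv$. By (B), $\kappa_n\le o(h^k+(nh)^{-1/2})+C(h/n)^{1/2}\log n$. The last term is at most $C(nh)^{-1/2}/\log n$ if $h\le(\log n)^{-2}$, and at most $Ch^kn^{-1/2}(\log n)^{2k+1}$ otherwise. \hfill$\Box$

\begin{lemma}\label{lem:rand}
Let $\sigma_0^2=1$ and $\sigma_1^2=\sigma_2^2=h$. Then $\E\Delta_j\le Ch^{-j}\sigma_j\sqrt{(\log n)/n}$ for $j=0,1,2$.
\end{lemma}
\textbf{Proof.} Since $\hat S_\tau=(1-\tau)\hat S_0+\tau\hat S_1$, only $\tau\in\{0,1\}$ need be considered. Fix such a $\tau$, a sign $s$, and one entry of $h^j\nabla^j\hat S_\tau(s,b)$. Up to a constant factor, this entry is the average of the i.i.d.\ variables
\[
\xi_i(b)=A_i\,\Kc^{(j)}\big((sZ_i+X_i^Tb)/h\big),
\]
where $A_i$ is bounded and free of $b$, and $|\xi_i(b)|\le1$. We have $\E\xi_i(b)^2\le C\sigma_j^2$, because $sZ+X^Tb$ has density at most $C$ and $K,K'$ are square integrable.

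Each $\Kc^{(j)}$ is H\"older continuous of order $\gamma$, and $h\ge1/n$, so $|\xi_i(b)-\xi_i(b')|\le C(n\|b-b'\|)^\gamma$. At the cost of an error $C/n$, which is smaller than the asserted order, we may thus replace $B$ by an $n^{-1-1/\gamma}$-net $B_n\subset B$ with at most $n^C$ points.

Let $G(b):=\sum_i(\xi_i(b)-\E\xi_i(b))$ and $0<\theta\le1$. From $e^y\le1+y+y^2$ for $|y|\le1$ we get $\E e^{\pm\theta\xi_i}\le\exp(\pm\theta\E\xi_i+C\theta^2\sigma_j^2)$, and so $\E e^{\pm\theta G(b)}\le\exp(Cn\theta^2\sigma_j^2)$. By Jensen's inequality,
\[
\E\max_{b\in B_n}|G(b)|\le\frac1\theta\log\sum_{b\in B_n}\E\big[e^{\theta G(b)}+e^{-\theta G(b)}\big]\le\frac{C\log n}\theta+Cn\theta\sigma_j^2 .
\]
Choose $\theta^2=(\log n)/(n\sigma_j^2)$, which is at most one by (B), and divide by $n$. \hfill$\Box$

\begin{lemma}\label{lem:mean}
For $\tau\in T$ and $\|b-\bar b_\tau\|\le\rho$,
\begin{itemize}
\item[(a)] $\|\nabla^2\E\hat S_\tau(b)+Q_0(\tau)\|\le C(h+\|b-\bar b_\tau\|)$;
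\item[(b)] $\|\E\tilde T_n(\tau)\|\le Ch^k$, and $\E\tilde T_n(\tau)=T_n(\tau)+o(h^k)$ for fixed $\tau$.
\end{itemize}
\end{lemma}
\textbf{Proof.} Write $g=g_{\tau,X}$ and $t=X^T(\bar b_\tau-b)$, so that $|t|\le\eta/2$. Conditioning on $X$ and changing variables,
\[
\nabla^2\E\hat S_\tau(b)=\E\Big[XX^T\,\frac1h\int g(t+hv)K'(v)dv\Big],\qquad
\E\tilde T_n(\tau)=\E\Big[X\int g(hv)K(v)dv\Big].
\]

(a) The bound $|g(t+u)-g(t)-g'(t)u|\le Cu^2$ holds for all real $u$: by Taylor's theorem if $|u|\le\eta/2$, and by boundedness of $g$ and $g'(t)$ otherwise. Put $u=hv$ and integrate against $K'(v)/h$. This gives
\[
\frac1h\int g(t+hv)K'(v)dv=-g'(t)+O(h)=-g'(0)+O(h+|t|)
\]
with uniform constants. Now use \eqref{eq:Q}.

(b) Multiply the Taylor expansions of $m_{\tau,X}$ and $f_{\tau,X}$, of orders $k$ and $k-1$. Because $m_{\tau,X}(0)=0$, the derivative $g^{(k)}(0)$ exists and
\[
g(u)=\sum_{j=1}^k\frac{g^{(j)}(0)}{j!}u^j+u^k\omega(u),
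\]
where the coefficients are bounded by $C$, $|\omega|\le C$ on $[-\eta,\eta]$, and $\omega(u)\to0$ as $u\to0$. As before, boundedness of $g$ extends $|\omega|\le C$ to $\R$. By (K),
\[
\int g(hv)K(v)dv=h^k\int\Big(\frac{g^{(k)}(0)}{k!}+\omega(hv)\Big)v^kK(v)dv .
\]
This gives the uniform bound, and dominated convergence gives the expansion. \hfill$\Box$

\subsection{Proofs for Section~\ref{sec:prob}}

\textbf{Proof of Theorem~\ref{theo:pw}.} By (M), $F\big(|\beta_{\tau',1}|x^T(\bar b_{\tau'}-\bar b_\tau)\,|\,w_{\tau,x}(0)\big)=\tau'$. Differentiating at $\tau'=\tau$, and using (Q) and (T) to bound $\lambda_\tau$, we obtain for all $x\in\Xc$
\begin{equation}\label{eq:slope}
x^T\dot{\bar b}_\tau=1/\lambda_\tau(x)\ge1/C,\qquad\text{and hence}\qquad Q_0(\tau)\dot{\bar b}_\tau=\E[f_{\tau,X}(0)X].
\end{equation}

Let $D:=\nabla\hat S_1-\nabla\hat S_0$. Since $\hat S_\tau$ is affine in $\tau$ and $\nabla\hat S_{\tau'}(\hat b_{\tau'})=0$, identity \eqref{eq:key} with $c=\hat b_{\tau'}$ becomes
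\[
H(\hat b_\tau-\hat b_{\tau'})=(\tau-\tau')D(\hat b_{\tau'}).
\]
On an event of probability tending to one, Lemma~\ref{lem:cons} and \eqref{eq:H} show that this choice of $c$ is admissible and that $\|H^{-1}\|\le C$, for all sufficiently close $\tau,\tau'\in T$. As $D$ is bounded on $B$, letting $\tau'\to\tau$ shows first that $\hat b_\tau$ is continuous and then that
\[
\dot{\hat b}_\tau=-\big(\nabla^2\hat S_\tau(\hat b_\tau)\big)^{-1}D(\hat b_\tau).
\]
By Lemmas~\ref{lem:rand} and \ref{lem:mean}(a), $-\nabla^2\hat S_\tau(\hat b_\tau)=Q_0(\tau)+O_P(e_n)$ uniformly. Next, $\|D-\E D\|\le2\Delta_1$ on $B$. Since $|f_{\tau,X}(u)-f_{\tau,X}(0)|\le C|u|$ on $\R$,
\[
\E D(b)=\E\Big[X\int f_{\tau,X}\big(X^T(\bar b_\tau-b)+hv\big)K(v)dv\Big]=\E[f_{\tau,X}(0)X]+O(h+\|b-\bar b_\tau\|).
\]
With \eqref{eq:slope} this yields $\dot{\hat b}_\tau=\dot{\bar b}_\tau+O_P(e_n)$ uniformly. In particular, with probability tending to one, all the functions $\phi_w(\tau):=w^T\hat\beta_\tau$ have derivative at least $1/(2C)$ on $T$.

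The remaining bounds are uniform in $w\in\Wc_0$. We have $\phi_w(\tau_w)=x^T(\hat b_{\tau_w}-\bar b_{\tau_w})=O_P(r_n)$. So with probability tending to one, $\phi_w$ has a unique zero $\hat\tau_w=\tau_w+O_P(r_n)$, this zero lies in $(\underline\tau_w,\overline\tau_w)$, and $\hat p_w=1-\hat\tau_w$. By the mean value theorem, (T) and \eqref{eq:slope},
\[
\hat p_w-p_w=\tau_w-\hat\tau_w=\phi_w(\tau_w)\big(\lambda_{\tau_w}(x)+O_P(e_n+r_n^{\gamma'})\big).
\]
If $h^k=O((nh)^{-1/2})$, then $r_ne_n$ and $r_n^{1+\gamma'}$ are $o((nh)^{-1/2})$, by Theorem~\ref{theo:main} and (B) respectively. Since $w=w_{\tau_w,x}(0)$, this is \eqref{eq:pw}. \hfill$\Box$

\appendix
\section{Counterexamples}\label{sec:ex}

In all three examples $X\equiv1$, $T=\{1/2\}$, $k=2$, and $Y^*=Z+U$ with $U\sim\Nc(0,1)$ independent of $Z$. The density of $Z$ is a positive constant on $[-1/2,1/2]$. Dropping $\tau$ and $x$ from the notation, we have $\bar b=0$, and near zero $g(u)$ is a multiple of $\Phi(u)-1/2$, where $\Phi$ is the standard normal distribution function. Hence $T_n=0$. Each example satisfies all printed hypotheses of Theorem 2.5 of V with $\eta=1/8$. With or without corrections (i) and (ii) of Remark~\ref{rem:corr}, that theorem would give $\sqrt{nh}\,\hat b$ a non-degenerate centered normal limit.

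\begin{example}[bandwidth]\label{ex:band}{\rm
Let $Z$ be uniform on $[-1/2,1/2]$ and $B=[-1/4,1/4]$. Let $K$ be a smooth, compactly supported density with mean zero and non-zero third moment. Take $h=n^{-1/8}$, so that $h^4=o((nh)^{-1/2})$. As $g'''(0)\ne0$, the mean $\E\tilde T_n$ has exact order $h^3$, and so does $b_n=(Q_0+o(1))^{-1}\E\tilde T_n$. Since $\sqrt{nh}\,h^3=n^{1/16}$, \eqref{eq:clt} gives $\sqrt{nh}\,|\hat b|\to\infty$ in probability. \hfill$\blacksquare$}
\end{example}

\begin{example}[condition (R1)]\label{ex:bound}{\rm
Keep $Z$ and $K$, but take $h=n^{-1/5}$ and $B=[0,1/4]$. Then $\hat b\ge0$, which excludes the asserted limit. \hfill$\blacksquare$}
\end{example}

\begin{example}[condition (R2)]\label{ex:dens}{\rm
Let $Z$ have density $1/2$ on $[-1/2,1/2]$ and $(z-1)^{-1/2}/4$ on $(1,2)$, and let $B=[-1/4,1/4]$. For a smooth even density $\psi$ supported in $[-1,1]$, let $K$ be the density proportional to
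\[
\psi(v)+\sum_{l\ge1}2^{-9l/4}\big(\psi(v-2^l)+\psi(v+2^l)\big).
\]
Choose $h\asymp n^{-1/5}$ such that $1/h$ is a power of two. The integrals of $K$ and $|K'|$ over $|v|>\eta/h$ are $O(h^{9/4})$, so the tail conditions of V hold.

On $\{Z>1\}$, both $K$ and $K'$ at $(sZ+b)/h$ are $O(h^{9/4})$ for $b\in B$. Hence Lemma~\ref{lem:rand} remains valid, $\mathrm{Var}(\tilde T_n)=O((nh)^{-1})$, and Lemma~\ref{lem:mean}(a) holds with $h^{1/4}$ in place of $h$. Lemma~\ref{lem:cons} holds because $Z$ has a continuous distribution. So \eqref{eq:key} gives $\hat b=(Q_0+o_P(1))^{-1}\tilde T_n$.

The interval $[-1/2,1/2]$ contributes nothing to $\E\tilde T_n$, by symmetry. On $(1,2)$ the integrand is non-negative, and the bump of $K$ at $1/h$ alone gives
\[
\E\tilde T_n\ge\frac{h^{5/4}}C\int_1^{1+h}(z-1)^{-1/2}\psi\Big(\frac{z-1}h\Big)dz\ge\frac{h^{7/4}}C .
\]
As $\sqrt{nh}\asymp h^{-2}$, it follows that $\sqrt{nh}\,\hat b\to\infty$ in probability. \hfill$\blacksquare$}
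\end{example}

\end{document}
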